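# Doubly Robust Inference Beyond the $n^{-1/4}$ Rate in Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for an exposure effect in a partially linear model can remain valid when one of the two machine learning predictions used to adjust for confounding is inconsistent. Existing learner-agnostic results of this kind need the other prediction to converge faster than $n^{-1/4}$, however smooth the auxiliary regressions on which they rely. We construct a doubly robust score statistic that is asymptotically linear when either prediction converges faster than $n^{-1/(2\vartheta+2)}$, where $\vartheta$ is the smoothness of the auxiliary regression. The construction uses $\vartheta-1$ control variables. If low-order moments of the noise are known, these can be built from the data, and conditional mean assumptions on the learners are needed only for the residuals considered in earlier work. Otherwise, functions of the exposure and covariates can be used. We impose no entropy conditions, the inconsistent learner need not converge, and the type I error is controlled uniformly. Lower bounds show that the exponent is sharp, and that neither smoothness alone nor further controls alone can improve it.

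## 1. Introduction

Double machine learning combines a prediction of the outcome with a prediction of the exposure. It gives root-$n$ inference when the product of their errors is $o(n^{-1/2})$ (Chernozhukov et al., 2018). If one prediction is inconsistent, the estimator survives but its confidence interval generally does not, and this cannot be repaired from error rates alone (Balakrishnan et al., 2023). Van der Laan (2014) and Benkeser et al. (2017) restored valid inference under an extra assumption, by regressing the residual of each learner on the prediction of the other. Dukes, Vansteelandt and Whitney (2024, Theorem 1) obtained such a result for the partially linear model. Their extra assumption is that, given the true regression, the accurate prediction carries almost no information about the mean of the other residual.

Subsequent work has lowered the rate required of the accurate learner to $o(n^{-1/4})$ and relaxed the demands on the other learner. Bonvini et al. (2024) use a second-order U-statistic, and prove that $n^{-1/4}$ is necessary in their model even under arbitrary smoothness. Van der Laan, Luedtke and Carone (2024) use isotonic calibration. Gu et al. (2026) and Gu (2026) replace the extra assumption by access to the learner's hypothesis class. Their bounds contain the square of its stochastic error, which again leads to $n^{-1/4}$. Higher-order orthogonal scores tolerate slower rates (Mackey et al., 2018; Jin et al., 2025), but they need non-Gaussian exposure noise, and the exposure learner must be the accurate one.

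In this paper we show that doubly robust inference is possible at any polynomial rate, given enough smoothness and enough control variables. The table gives the exponent $a$ for which an error of $o(n^{-a})$ in either learner suffices.

| Smoothness | $1$ | $2$ | $3$ | $\vartheta$ |
|---|---|---|---|---|
| Dukes et al. (2024), with their kernel bound | $1/3$ | $3/10$ | $2/7$ | $(\vartheta+1)/(4\vartheta+2)$ |
| Bonvini et al. (2024); van der Laan et al. (2024) | $1/4$ | $1/4$ | $1/4$ | $1/4$ |
| Theorem 1, with $\vartheta-1$ controls | $1/4$ | $1/6$ | $1/8$ | $1/(2\vartheta+2)$ |

The rows rest on related but not identical assumptions, which we compare in Section 4.1. In particular, for $\vartheta\ge2$ we measure errors in a stronger norm than $L_2$. In the Gaussian model of Dukes et al. (2024, Section 4.2) the controls are always available (Corollary 3). Theorem 4 shows that the last row is sharp, and that without controls $n^{-1/4}$ cannot in general be improved.

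## 2. Review of first-order corrections

We observe $n$ independent copies of $W=(Y,A,L)$ from a law $P$ satisfying
$$E(Y\mid A,L)=\theta_0A+m_0(L),\tag{1}$$
and we test the hypothesis $\theta=\theta_0$. Let $g_0(L)=E(A\mid L)$ and $R=Y-\theta_0A$. Predictions $\hat m$ and $\hat g$ of $m_0$ and $g_0$ come from a separate sample and are treated as fixed. We write $Pf=\int f\,dP$, use $\|\cdot\|_q$ for the $L_q(P)$ norm and $|\cdot|$ for the Euclidean norm, and often omit the argument $L$.

The usual score is $(A-\hat g)(R-\hat m)$, which underlies the test of Shah and Peters (2020). Its mean, or drift, is $P\{(g_0-\hat g)(m_0-\hat m)\}$. Suppose that $\hat m$ is accurate, while $\hat g$ tends to some $g^*\neq g_0$. Dukes et al. (2024) assume that
$$\bar M=E(A-g^*\mid m_0,\hat m)\quad\text{is close to}\quad M^*(m_0)=E(A-g^*\mid m_0),$$
and correct the score with a kernel estimator $\hat M$ of $M^*$.

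Consider the most favourable case, in which $\hat g=g^*$, $\bar M=M^*(m_0)$, and the regression of $A-g^*$ on $\hat m$ is known. The corrected score still has drift
$$E\big[\{A-g^*-E(A-g^*\mid\hat m)\}(R-\hat m)\big]=E\big[\operatorname{Cov}\{M^*(m_0),m_0\mid\hat m\}\big].$$
If $M^*$ is linear with slope $b$ and $\hat m$ is perfectly calibrated, this equals $b\|\hat m-m_0\|_2^2$. A better second-stage regression therefore cannot remove the $n^{-1/4}$ requirement.

## 3. Inference when the consistent learner is slow

### 3.1 Removing higher-order terms from the drift

Fix an integer $\vartheta\ge1$, and put
$$h=n^{-1/(2\vartheta+2)},\qquad p=1+\vartheta(\vartheta+1)/2 .$$
We append $\vartheta-1$ *controls* to the exposure residual, forming $Z=(A-\hat g,Z_2,\dots,Z_\vartheta)^T$. We require a known statistic $Z^\dagger$, with first component zero, such that
$$E\{Z(R-m_0)\mid L\}=E(Z^\dagger\mid L).\tag{2}$$
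For the first component this follows from (1). Write
$$E(Z\mid m_0,\hat m)=B(m_0)+\Delta,\tag{3}$$
where $B$ is a smooth curve in $\mathbb R^\vartheta$ and $\Delta$ is a remainder. We denote the first component of $B$ by $M$.

**Example 1 (Known noise moments).** Suppose there are known polynomials $Q_0=1$, $Q_1(R)=R$, $Q_2,\dots,Q_\vartheta$ with $E\{Q_l(R)\mid L\}=m_0^l$. They exist if the first $\vartheta$ conditional moments of $R-m_0$ are known constants, and for standard normal noise they are the Hermite polynomials. They also exist if, given $L$, $R$ is Poisson or a binomial proportion from at least $\vartheta$ trials. Take
$$Z_{l+1}=Q_l(R),\qquad Z^\dagger_{l+1}=RQ_l(R)-Q_{l+1}(R),\qquad l=1,\dots,\vartheta-1 .$$
Then (2) holds, and we may take $B(u)=(M(u),u,\dots,u^{\vartheta-1})^T$ on an open interval containing the range of $m_0$. All components of $\Delta$ but the first are zero, whatever the learners.

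**Example 2 (Unknown noise).** Any functions of $(A,L)$ satisfy (2) with $Z^\dagger=0$. The assumption that $\Delta$ is small now extends to these functions. For instance, let $L=(L_1,L_2)$, where $m_0$ depends only on $L_1$, and $L_2$ is independent of $(A,L_1)$. Suppose that $\hat m$ is any function of $(m_0,L_2)$, which allows for distortion, rounding and fitting of irrelevant covariates. Then $E(Z\mid m_0,\hat m)=E(Z\mid m_0)$ for every function $Z$ of $(A,L_1)$.

For units with $\hat m$ near a point $t$, consider the score $w^T[\{Z-B(t)\}(R-\hat m)-Z^\dagger]$. When $\Delta=0$, its mean given $(m_0,\hat m)$ is
$$w^T\{B(m_0)-B(t)\}(m_0-\hat m).$$
This is of order $\vartheta+1$ if $w$ is orthogonal to $B'(t),\dots,B^{(\vartheta-1)}(t)$. These derivatives are hard to estimate, because the regressor $m_0$ is only seen through $\hat m$. However, we need only a normal vector to their span, and the proof shows that this is much less sensitive to errors in the regressor.

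### 3.2 Proposed score test

The cross product $a_1\times\dots\times a_{\vartheta-1}\in\mathbb R^\vartheta$ is defined by
$$v^T(a_1\times\dots\times a_{\vartheta-1})=\det(v,a_1,\dots,a_{\vartheta-1})\quad\text{for all }v.$$
It equals $1$ when $\vartheta=1$. Let $[v]=v/\max(1,|v|)$. Set $\tau=n^{-1/4}$ if $\vartheta=1$, and $\tau=1/\log n$ otherwise. Split the sample into two halves, and carry out steps 1–4 on one of them.

1. Let $t_j=jh$ for integers $j$. Assign a unit to bin $j$ if $\hat m\in[t_j,t_j+h)$, and put $x=(\hat m-t_j)/h$. In each non-empty bin, compute the sample mean $\bar Z_j$ of $Z$ and the sample covariances $N_{jl}$ of $x^l$ with $Z$, for $l=1,\dots,\vartheta-1$, dividing by the bin count.

2. Call a bin *retained* if it contains at least $nh^2$ units. For such bins put
$$\hat w_j=\big[h^{-\vartheta(\vartheta-1)/2}\,N_{j1}\times\dots\times N_{j,\vartheta-1}\big],$$
and otherwise put $\hat w_j=0$. For a new unit in bin $j$, define
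$$\hat\psi^m=\hat w_j^T\{(Z-\bar Z_j)(R-\hat m)-Z^\dagger\}.$$
Also let $\Lambda_m^2=\sum_j\hat\pi_j(\bar Z_j)_1^2$, where $\hat\pi_j$ is the proportion of the half in bin $j$.

3. Obtain $\hat\psi^g$ and $\Lambda_g$ in the same way after exchanging $(R,m_0,\hat m)$ with $(A,g_0,\hat g)$. This uses a vector $\tilde Z=(R-\hat m,\tilde Z_2,\dots,\tilde Z_\vartheta)^T$ and a statistic $\tilde Z^\dagger$ that satisfy the exchanged form of (2).

4. If $\Lambda_m>\tau$, let $\hat\psi=\hat\psi^m$. If not, and $\Lambda_g>\tau$, let $\hat\psi=\hat\psi^g$. Otherwise let $\hat\psi=(A-\hat g)(R-\hat m)$.

5. Evaluate $\hat\psi$ on the other half, and repeat with the halves exchanged. From the resulting values $\hat\psi_1,\dots,\hat\psi_n$, form
$$T_n=\sum_i\hat\psi_i\Big/\Big(\sum_i\hat\psi_i^2\Big)^{1/2}.$$

We compare $T_n$ with standard normal quantiles, and invert the test to obtain a confidence set. Step 4 prevents the over-correction identified by Benkeser et al. (2017). The residual of an accurate learner has small bin means, so the inappropriate correction is not selected.

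### 3.3 Connections with measurement error

Equation (3) treats $\hat m$ as a nearly non-differential measurement of the confounder $m_0$, and several of our ingredients come from the measurement error literature. Expansions in a small measurement error appear in Chesher (1991), and Evdokimov and Zeleneev (2023, 2024) develop higher-order corrections from them. Example 1 uses the unbiased estimation device of Stefanski (1989). The variables in Example 2 act like the proxies of Miao et al. (2018). The contribution here is a doubly robust root-$n$ test of every order in which the error $\hat m-m_0$ need not be centred, independent of $m_0$, or smoothly distributed.

## 4. Theoretical results

### 4.1 Doubly robust asymptotic linearity

The law $P$, the predictions, the controls and $B$ may all change with $n$. The order $\vartheta$ and the constant $C$ do not.

**Assumption 1 (Moments).** We have $|\hat m|,|\hat g|\le C$. The conditional moments of order $p+4$ of $|A|$, $|R|$, $|Z|$, $|Z^\dagger|$, $|\tilde Z|$ and $|\tilde Z^\dagger|$ given $L$ are at most $C$.

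**Assumption 2 (The outcome learner is accurate).**

(a) In (3), the functions $B,B',\dots,B^{(\vartheta-1)}$ are bounded by $C$ and $C$-Lipschitz on $\mathbb R$.

(b) With $\delta=\|\hat m-m_0\|_p$ and $\kappa=\|\Delta\|_{p/\vartheta}$,
$$\frac{\delta}{h}\Big\{1+\Big(\frac{\kappa}{h^\vartheta}\Big)^{(\vartheta+1)/2}\Big\}\to0\qquad\text{and}\qquad\kappa=o(h^{\vartheta-1}).$$

(c) If $\vartheta\ge2$, then $m_0(L)$ has a density $f$ with $\sup_{|r|\le h}\int|f(u+r)-f(u)|\,du\to0$, and either $M\equiv0$ or $\|M(m_0)\|_2\log n\to\infty$.

**Assumption 3 (The exposure learner is accurate).** Assumption 2 holds after the exchange described in step 3.

**Assumption 4 (Product rate).** Both $\|\hat m-m_0\|_2$ and $\|\hat g-g_0\|_2$ are $o(1/\log n)$, and their product is $o(n^{-1/2})$.

Condition 2(b) holds whenever
$$\delta=o\big(n^{-1/(2\vartheta+2)}\big)\qquad\text{and}\qquad\kappa=O\big(n^{-\vartheta/(2\vartheta+2)}\big).$$
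For a fixed law and a fixed $M$, condition 2(c) asks only that $m_0(L)$ has a density. Define
$$w(u)=\big[c_\vartheta\,B'(u)\times\dots\times B^{(\vartheta-1)}(u)\big],\qquad c_\vartheta=\frac{\det\{\operatorname{Cov}(X^l,X^i)\}_{l,i=1}^{\vartheta-1}}{\prod_{i=1}^{\vartheta-1}i!}>0,$$
where $X$ is uniform on $[0,1]$. For $\vartheta=1$ this gives $w=1$.

**Theorem 1.** *Suppose that Assumption 1 and any one of Assumptions 2, 3 and 4 hold. Then*
$$\frac1{\sqrt n}\sum_{i=1}^n\hat\psi_i=\frac1{\sqrt n}\sum_{i=1}^n\psi(W_i)+o_P(1),\qquad\frac1n\sum_{i=1}^n\{\hat\psi_i-\psi(W_i)\}^2=o_P(1),$$
*where $\psi$ is non-random and has mean zero. Under Assumption 2,*
$$\psi=w(m_0)^T\big(\{Z-B(m_0)\}(R-m_0)-Z^\dagger\big),\tag{4}$$
*except that $\psi=(A-\hat g)(R-m_0)$ when $M\equiv0$. Under Assumption 3, $\psi$ has the exchanged form. Under Assumption 4, $\psi=(A-g_0)(R-m_0)$.*

**Corollary 2.** *Let $\mathcal P_n$ be the union of three classes of null laws on which Assumptions 2, 3 and 4, respectively, hold uniformly. Suppose that Assumption 1 holds on $\mathcal P_n$ and that $P\psi^2$ is bounded away from zero there. Then, with $\Phi$ the standard normal distribution function,*
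$$\sup_{P\in\mathcal P_n}\sup_{t\in\mathbb R}|P(T_n\le t)-\Phi(t)|\to0 .$$

The next corollary is stated entirely in terms of the quantities used by Dukes et al. (2024).

**Corollary 3.** *Let $P$ be a fixed law with $Y\mid A,L\sim N(\theta_0A+m_0,1)$ and $A\mid L\sim N(g_0,1)$, and let $m_0,g_0,\hat m,\hat g$ be uniformly bounded. Use the controls of Example 1 for both learners. Suppose that $m_0(L)$ has a density, that $M^*$ and its first $\vartheta$ derivatives are bounded on $\mathbb R$, and that*
$$\|\hat m-m_0\|_p=o\big(n^{-1/(2\vartheta+2)}\big),\qquad\|\hat g-g^*\|_{p/\vartheta}+\|\bar M-M^*(m_0)\|_{p/\vartheta}=O\big(n^{-\vartheta/(2\vartheta+2)}\big).$$
*Alternatively, suppose that the exchanged conditions hold. Then the conclusions of Theorem 1 hold and $T_n\rightsquigarrow N(0,1)$.*

Dukes et al. require the product of $\|\hat m-m_0\|_2$ with each of $\|\hat g-g^*\|_2$, $\|\bar M-M^*\|_2$ and $\|\hat M-M^*\|_2$ to be $o_P(n^{-1/2})$. Up to the choice of norms, the rates in Corollary 3 correspond to the first two of these requirements. The third is the bottleneck, and we have removed it. Their bound on the error of $\hat M$ is at best of order $\|\hat m-m_0\|_2^{\vartheta/(\vartheta+1)}$, which gives the first row of the table. Their entropy conditions and their conditions on the fluctuation parameters are also absent.

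For $\vartheta=1$ no controls are needed, and (4) is their influence function with $\hat g$ in place of $g^*$. Condition 2(b) then reads $\delta=o(n^{-1/4})$, $\kappa\delta=o(n^{-1/2})$ and $\kappa\to0$, all in $L_2$. Their high-level conditions can also accommodate a non-Lipschitz $M^*$, which we do not treat. Bonvini et al. and van der Laan et al. impose their conditions on somewhat different regressions, so their models and ours are not nested.

If the predictions are random and independent of the data, and the limits in the assumptions hold in probability, Theorem 1 follows by conditioning along almost surely convergent subsequences. Like the theorem of Dukes et al., it therefore applies to each fold under cross-fitting.

### 4.2 Local power and sharpness of the rate

Let $P$ be fixed, and suppose that $\psi\to\psi^*\ne0$ in $L_2(P)$. Take a path $P_\theta$ through $P$ that is differentiable in quadratic mean, with score $\dot\ell$. By Theorem 1 and Le Cam's third lemma (van der Vaart, 1998, Chapters 6–7),
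$$T_n\rightsquigarrow N\big(t\,P(\psi^*\dot\ell)/\|\psi^*\|_2,\ 1\big)\quad\text{under }P_{\theta_0+t/\sqrt n}.\tag{5}$$
In Example 1 with $M\not\equiv0$, Appendix B shows that (4) becomes
$$\psi=w_1(m_0)\Big(\{A-\hat g-M(m_0)\}(R-m_0)-\sum_{l=1}^{\vartheta-1}\frac{M^{(l)}(m_0)}{l!}D_{l+1}\Big).\tag{6}$$
Here $D_l=\sum_{i=0}^l\binom li(-m_0)^{l-i}Q_i(R)$, and $w_1$ is positive and bounded away from zero. For normal or binomial outcomes, along the path that changes only $\theta$, we have $E_\theta(D_l\mid A,L)=\{(\theta-\theta_0)A\}^l$. Hence, if $\hat g\to g^*$,
$$P(\psi^*\dot\ell)=E\big(w_1(m_0)\{A-g^*-M(m_0)\}A\big).\tag{7}$$
This is a weighted version of the slope of the first-order score. It is positive, for example, when $g^*$ is constant and $A$ is not a function of $m_0$.

We now turn to lower bounds. Fix an integer $K\ge1$ and a non-degenerate probability measure $\mu$ on $[-1,1]$. Let $q(a\mid u)$, for $u\in[1/4,3/4]$, be $\mu$-densities that are bounded away from zero and have bounded $u$-derivatives of every order, including order zero. Let $z(a)$ be a bounded vector function with $z_1(a)=a$, and put $B_0(u)=\int z(a)q(a\mid u)\,d\mu(a)$.

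Divide $[1/4,3/4)$ into cells of equal length $d$. Let $L=(S,V)$, where $S$ is uniform on the cell midpoints and $V$ is independently uniform on $[0,1)$. Set $\hat m=S$ and $\hat g=0$. We consider laws under which $m_0(L)$ lies in the cell of $S$, so that $|\hat m-m_0|\le d$, and
$$KY\mid A,L\sim\operatorname{Binomial}\{K,\theta A+m_0(L)\}.$$
Such a law is a *reference law* if $m_0(L)$ is uniform on $[1/4,3/4)$ and $A$ has density $q(\cdot\mid m_0)$ given $L$.

**Theorem 4.** *There are constants $c,C'>0$ such that the following holds for $d\le c$ and $0<\eta\le c\,d^{\vartheta+1}$. Among the above laws with $\theta=0$ under which the density of $m_0(L)$ is within $C'\eta/d^{\vartheta+1}$ of the uniform density, let $\mathcal P$ be either of the following classes.*

*(a) The laws with $E\{z(A)\mid m_0,\hat m\}=B(m_0)$ exactly, where the derivatives of $B-B_0$ of orders $0,\dots,\vartheta$ are bounded by $C'\eta/d^{\vartheta+1}$. Here $K$ and the dimension of $z$ are arbitrary.*

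*(b) The laws with $|E\{z(A)\mid m_0,\hat m\}-B_0(m_0)|\le C'\eta$. Here we suppose that $K=1$, that $z$ has dimension $\vartheta$, that $1,z_1,\dots,z_\vartheta$ are linearly independent in $L_2(\mu)$, and that $\det(B_0',\dots,B_0^{(\vartheta)})$ has no zeros.*

*Then every test based on $n$ observations that has level $\alpha$ over $\mathcal P$ has power at most $\alpha+1/n$ at some reference law with $\theta=\eta$.*

The conditions in (b) hold, for instance, when $\mu$ is uniform, $z_l$ is the $l$th Legendre polynomial, and $q=1+c_0\sum_{l\le\vartheta}u^lz_l$ for a small $c_0>0$.

To interpret the theorem, take $\eta=t/\sqrt n$ and suppose that the first component of $B_0$ is not identically zero. If $d\to0$ and $d/h\to\infty$, then no valid test has non-trivial power against all the reference alternatives, for any $t>0$. Conversely, if $d/h\to0$ and $K\ge\vartheta$, then (5) and (7) show that our test with the controls of Example 1 has non-trivial power against all of them. The rate $n^{-1/(2\vartheta+2)}$ is therefore the exact threshold, even for errors measured in the supremum norm.

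Part (a) shows that further controls do not help when the smoothness is $\vartheta$, even if $\Delta=0$. Part (b) shows that further smoothness does not help when there are $\vartheta-1$ controls, even if $B$ is known and $\Delta=O(n^{-1/2})$. The case $\vartheta=1$ of (b) is an analogue, for model (1), of the lower bound of Bonvini et al. (2024).

## 5. Discussion

The $n^{-1/4}$ requirement in doubly robust inference reflects the confounding that remains among units with the same prediction. Each control, together with one more derivative, removes one order of this confounding.

Some limitations remain. The analyst must choose $\vartheta$, and the exponent $p$ of the norm may not be the smallest possible. The assumption that $\Delta$ is small is a real restriction on the learner, as in earlier work, and it becomes more demanding as the learner slows down. Corollary 2 gives a form of the uniformity that Dukes et al. (2024) doubted. It does not give regularity, because the classes $\mathcal P_n$ need not be closed under contiguous perturbations of $m_0$. Finally, our results are asymptotic, and we report no simulations.

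## Appendix A. Proof of Theorem 1

Write $U=m_0(L)$, $e=U-\hat m(L)$, $\varepsilon=R-U$, $k=\vartheta-1$ and $s=\vartheta(\vartheta+1)/2=p-1$. We will use
$$n^{-1/2}=h^{\vartheta+1},\qquad s-\vartheta=k(k+1)/2,\qquad p\ge\vartheta+1,\qquad p/\vartheta\ge2 .$$
Let $J$ be the bin of a new unit, let $\pi_j=P(J=j)$, and let $E_j$ and $\operatorname{Cov}_j$ be conditional on $J=j$. Only $O(1/h)$ bins have $\pi_j>0$. Constants in $\lesssim$ depend only on $C$ and $\vartheta$.

Fix the half that is used to construct $\hat\psi$, and let $P$ integrate over a new observation. It suffices to prove that
$$\sqrt n\,P\hat\psi=o_P(1),\qquad\|\hat\psi-\psi\|_2=o_P(1).\tag{A.1}$$
Both conclusions then follow from the conditional Chebyshev and Markov inequalities, applied to each half. In Steps 1–3 we suppose that Assumption 2 holds, and we write $\psi^m$ for the function in (4). It has mean zero by (2). Condition 2(b) implies $\delta=o(h)$ and
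$$\sqrt n\,\kappa\delta=(\delta/h)(\kappa/h^\vartheta)\to0.\tag{A.2}$$

### Step 1: bounds within a bin

Let $e_j=(E_j|e|^p)^{1/p}$ and $\kappa_j=E_j|\Delta|$. For a retained bin, let
$$\xi_j=|\bar Z_j-E_jZ|+\sum_{l=1}^k|N_{jl}-\operatorname{Cov}_j(x^l,Z)|,$$
and for other bins let $\xi_j=0$. Given the bin memberships, a retained bin contains at least $nh^2=h^{-2\vartheta}$ independent and identically distributed units. The Marcinkiewicz–Zygmund inequality, applied to the sample means of $x^lZ$, $x^l$ and $Z$, gives $E\xi_j^{p/\vartheta}\lesssim h^p$. By a union bound, $\max_j\xi_j\le1$ with probability $1-O(h^{p-1})$. We work on this event.

Put $H_j=h+e_j+(\kappa_j+\xi_j)^{1/\vartheta}$. Since $\Delta$ is bounded, $\kappa_j+\xi_j\lesssim H_j^i$ for $1\le i\le\vartheta$. By the Minkowski, Jensen and Markov inequalities,
$$\Big(\sum_j\pi_jH_j^p\Big)^{1/p}=O_P(h+\kappa^{1/\vartheta}).\tag{A.3}$$

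For each $j$, choose a positively oriented orthonormal basis of $\mathbb R^\vartheta$ such that $B^{(l)}(t_j)$ lies in the span of the first $l$ basis vectors, for $1\le l\le k$. This is possible whether or not the derivatives are linearly independent. Rotations preserve inner products and commute with the cross product, so we may use these coordinates within bin $j$.

In these coordinates, $B_i^{(l)}(t_j)=0$ for $1\le l<i$. Taylor's theorem then gives, on $\{J=j\}$,
$$|B_i(U)-B_i(t_j)|\lesssim(h+|e|)^i,\qquad i=1,\dots,\vartheta.\tag{A.4}$$
Because $x$ and $J$ are functions of $\hat m$, we may replace $Z$ by $B(U)+\Delta$ in $E_jZ$ and $\operatorname{Cov}_j(x^l,Z)$. Hence, in a retained bin,
$$|(N_{jl})_i|\lesssim H_j^i,\qquad|(\bar Z_j)_i-B_i(t_j)|\lesssim H_j^i.\tag{A.5}$$
The $i$th coordinate of the cross product is a signed minor that involves every coordinate except the $i$th. Expanding this minor and using (A.5),
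$$|(\hat w_j)_i|\lesssim h^{\vartheta-s}H_j^{s-i}.\tag{A.6}$$

### Step 2: the drift

Condition first on $L$, using (2), and then on $(U,\hat m)$, using (3). This gives
$$P\hat\psi^m=\sum_{j\text{ retained}}\pi_jE_j\big(\hat w_j^T\{B(U)+\Delta-\bar Z_j\}e\big).$$
As $|\hat w_j|\le1$, the term involving $\Delta$ is at most $\kappa\delta$ in absolute value. By (A.4), (A.5) and $i+1\le p$,
$$E_j\big(|B_i(U)-(\bar Z_j)_i|\,|e|\big)\lesssim H_j^ie_j .$$
Multiply by (A.6) and sum over $i$ and $j$. Hölder's inequality with exponents $p/s$ and $p$, together with (A.3), yields
$$|P\hat\psi^m|\lesssim\kappa\delta+h^{\vartheta-s}\sum_j\pi_jH_j^se_j=\kappa\delta+O_P\big\{h^{\vartheta-s}(h+\kappa^{1/\vartheta})^s\delta\big\}.$$
After division by $h^{\vartheta+1}$, the last term has the order of the expression in condition 2(b), since $s/\vartheta=(\vartheta+1)/2$. With (A.2), this shows that $\sqrt nP\hat\psi^m=o_P(1)$.

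### Step 3: convergence of the score

In this step, probability statements refer jointly to the training half and the new unit.

The bins with $\pi_j\le h^{3/2}$ have total mass $O(h^{1/2})$. By Chebyshev's inequality, any other bin is retained with probability $1-O(n^{-1}h^{-3/2})$. Thus $J$ is retained with probability tending to one. Markov's inequality gives
$$e_J=o_P(h),\qquad\kappa_J+\xi_J=o_P(h^k).\tag{A.7}$$
It follows from (A.4) and (A.5) that $\bar Z_J-B(U)=o_P(1)$.

We next show that $\hat w_J-w(U)=o_P(1)$. This is immediate for $\vartheta=1$, so let $\vartheta\ge2$. We first check that $x$ is nearly uniform within bins, in the sense that
$$E_Jx^a=1/(a+1)+o_P(1)\quad\text{for each integer }a\ge1.\tag{A.8}$$
Let $\chi_j(v)=\{(v-t_j)/h\}^a-1/(a+1)$ on $[t_j,t_j+h)$, and let $\chi_j=0$ elsewhere. We must show that $\sum_j|P\chi_j(\hat m)|\to0$.

Let $\bar f$ be obtained by averaging $f$ over each bin. Then
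$$\int|f-\bar f|\le2\sup_{|r|\le h}\int|f(u+r)-f(u)|\,du\to0.$$
Since $\int\chi_j\bar f=0$, we have $\sum_j|P\chi_j(U)|\to0$. Now fix $\gamma\in(0,1/2)$. The event that $|e|>\gamma h$, or that $U$ is within $\gamma h$ of a bin edge, has probability at most $2\gamma+o(1)$. The sum $\sum_j|\chi_j(\hat m)-\chi_j(U)|$ is at most $2$ on this event and at most $a\gamma$ off it. Letting $\gamma\downarrow0$ proves (A.8).

We have $(U-t_J)/h=x+e/h$. Carrying the expansion (A.4) one term further, and using (A.7) and (A.8),
$$h^{-i}(N_{Jl})_i=\frac{B_i^{(i)}(t_J)}{i!}\operatorname{Cov}(X^l,X^i)+o_P(1)\quad(i\le k),\qquad(N_{Jl})_\vartheta=o_P(h^k).$$
Therefore coordinate $i\le k$ of $h^{-k(k+1)/2}N_{J1}\times\dots\times N_{Jk}$ is $o_P(h^{k-i})=o_P(1)$. Its last coordinate is
$$(-1)^kc_\vartheta\prod_{i\le k}B_i^{(i)}(t_J)+o_P(1).$$
By the triangular form of the derivatives, these are the coordinates of $c_\vartheta B'(t_J)\times\dots\times B^{(k)}(t_J)$, up to $o_P(1)$. Both $v\mapsto[v]$ and $u\mapsto w(u)$ are Lipschitz, so $\hat w_J-w(U)=o_P(1)$.

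Finally,
$$\hat\psi^m-\psi^m=\{\hat w_J-w(U)\}^T\big(\{Z-B(U)\}\varepsilon-Z^\dagger\big)+\hat w_J^T\big(\{B(U)-\bar Z_J\}\varepsilon+(Z-\bar Z_J)e\big),$$
where the second term is zero unless $J$ is retained. By Assumption 1,
$$\|\hat\psi^m-\psi^m\|_2^2\lesssim P|\hat w_J-w(U)|^2+P\{1(J\text{ retained})|\bar Z_J-B(U)|^2\}+\delta^2 .$$
The integrands are bounded and tend to zero in probability, so the right side is $o_P(1)$. Thus (A.1) holds for the pair $(\hat\psi^m,\psi^m)$.

### Step 4: selection of the score

Let $\nu_j=E_j(A-\hat g)$, and return to the original coordinates. Conditioning on the bin memberships gives
$$E\sum_j\hat\pi_j\{(\bar Z_j)_1-\nu_j\}^2\lesssim(nh)^{-1}=o(h^2).$$
Moreover, $\sum_j\hat\pi_j\nu_j^2$ has mean $\|\nu_J\|_2^2$ and variance $O(\|\nu_J\|_2^2/n)$. Its square root is therefore $\|\nu_J\|_2+O_P(n^{-1/2})$. Under Assumption 1 alone, we conclude that
$$\Lambda_m=\|\nu_J\|_2+o_P(h)\le\|\hat g-g_0\|_2+o_P(h),\qquad\Lambda_g\le\|\hat m-m_0\|_2+o_P(h),\tag{A.9}$$
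where the last bound follows by symmetry.

Suppose that Assumption 2 holds. Then $\Lambda_g=o_P(h)$, so $\hat\psi^g$ is selected with probability tending to zero. Also $\nu_J=E\{M(U)+\Delta_1\mid J\}$ and $M$ is Lipschitz, so
$$\big|\|\nu_J\|_2-\|M(U)\|_2\big|\lesssim h+\kappa.\tag{A.10}$$
The uncorrected score $\hat\psi^0=(A-\hat g)(R-\hat m)$ satisfies
$$|P\hat\psi^0|\le\{\|M(U)\|_2+\kappa\}\delta,\qquad\|\hat\psi^0-(A-\hat g)\varepsilon\|_2\lesssim\delta.\tag{A.11}$$

First let $\vartheta=1$. On $\{\Lambda_m>\tau\}$, Steps 2 and 3 give (A.1). On the complement, (A.9) and (A.10) imply $\|M(U)\|_2\lesssim h+\kappa$, apart from an event of vanishing probability. Then (A.2) and (A.11) give $|P\hat\psi^0|\lesssim(h+\kappa)\delta=o(n^{-1/2})$ and $\|\hat\psi^0-\psi^m\|_2\lesssim\delta+h+\kappa\to0$. So (A.1) holds in both cases.

Now let $\vartheta\ge2$, so that $h+\kappa=o(\tau)$. If $\|M(U)\|_2\log n\to\infty$, then $\hat\psi^m$ is selected with probability tending to one, and Steps 2 and 3 apply. If $M\equiv0$, then $\hat\psi^0$ is selected with probability tending to one, and (A.1) follows from (A.2) and (A.11).

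The argument under Assumption 3 is symmetric. The priority given to $\hat\psi^m$ in the selection rule is harmless, because then $\Lambda_m=o_P(h)$.

Suppose lastly that Assumption 4 holds. For $\vartheta\ge2$, (A.9) shows that $\hat\psi^0$ is selected with probability tending to one, and (A.1) follows from the Cauchy–Schwarz inequality and Assumption 1. For $\vartheta=1$, every subsequence has a further subsequence along which one error, say that of $\hat m$, is $o(n^{-1/4})$. Along it, Assumption 2 holds with $B=0$ and $\kappa\le\|\hat g-g_0\|_2$. Since $\|(\hat g-g_0)\varepsilon\|_2\to0$, (A.1) holds with the stated $\psi$. ∎

## Appendix B. Proofs of the corollaries and of (6)

**Proof of Corollary 2.** Take any sequence $P_n\in\mathcal P_n$. Every subsequence has a further subsequence to which Theorem 1 applies. Since $p+4\ge6$, the moments $P|\psi|^3$ are bounded. Lyapunov's theorem gives $(nP\psi^2)^{-1/2}\sum_i\psi(W_i)\rightsquigarrow N(0,1)$. The weak law for triangular arrays and the second conclusion of Theorem 1 give $n^{-1}\sum_i\hat\psi_i^2/P\psi^2\to1$ in probability. The theorems of Slutsky and Pólya complete the proof. ∎

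**Proof of (6).** The first coordinate of $B'\times\dots\times B^{(k)}$ is a triangular determinant equal to $\prod_{l\le k}l!$, and the other coordinates are bounded. Hence $w_1$ is positive and bounded away from zero.

Fix $u$, and write $w(u)^T\{B(v)-B(u)\}=w_1(u)\{M(v)-M(u)\}+r(v)$. Here $r$ is a polynomial of degree at most $k$ with $r(u)=0$. The left side and its first $k$ derivatives vanish at $v=u$, so
$$r(v)=-w_1(u)\sum_{l=1}^kM^{(l)}(u)(v-u)^l/l!.$$
Let $\mathcal Q$ be the linear map that sends $v^l$ to $Q_l(R)$. At $m_0=u$, the controls contribute to (4) the amount
$$(R-u)\mathcal Qr-\{R\,\mathcal Qr-\mathcal Q(vr)\}=\mathcal Q\{(v-u)r\}.$$
Since $\mathcal Q(v-u)^l=D_l$, this proves (6). ∎

**Proof of Corollary 3.** Assumption 1 holds because the controls are polynomials in normal variables with bounded means. Take $B$ as in Example 1 with $M=M^*$, using $M\equiv0$ if $M^*(m_0)=0$ almost surely. The only non-zero component of $\Delta$ is
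$$\bar M-M^*(m_0)+E(g^*-\hat g\mid m_0,\hat m),$$
so $\kappa=O(h^\vartheta)$. Condition 2(c) follows from the continuity of translation in $L_1$. Thus Theorem 1 applies.

In (6), $D_l$ is the $l$th Hermite polynomial in $\varepsilon$. By orthogonality, and because $\operatorname{Var}(A\mid L)=1$, we have $P\psi^2\ge Pw_1^2(m_0)$, which is bounded away from zero. If $M\equiv0$, then $P\psi^2\ge1$. Corollary 2 now gives the normal limit. The exchanged case is symmetric. ∎

## Appendix C. Proof of Theorem 4

We construct two laws for $(U,A,Y)$ that give the same law of $(S,A,Y)$, where $S$ is the midpoint of the cell containing $U$. We then hide $U$ in the covariate.

Write $U=S+d\xi$ with $\xi\in[-1/2,1/2)$. Under the alternative, $\theta=\eta$ and $(\xi,A)$ has density $q(a\mid s+d\xi)$ given $S=s$. Under the null, $\theta=0$ and this density is $q(a\mid s+d\xi)+\zeta(s,\xi,a)$. In both cases $KY$ is binomial with success probability $\theta A+U$.

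Binomial probabilities are polynomials of degree $K$ in the success probability. The two laws of $(S,A,Y)$ therefore agree if, for all $s$ and $a$,
$$\int\xi^l\zeta\,\mathrm d\xi=b_l(s,a):=\int\{(\xi+\eta a/d)^l-\xi^l\}\,q(a\mid s+d\xi)\,\mathrm d\xi,\qquad l=0,\dots,K.\tag{C.1}$$
Note that $b_0=0$ and $b_l=O(\eta/d)$. In each part we find a solution with $\|\zeta\|_\infty=O(\eta/d^{\vartheta+1})$. For small $c$, $q+\zeta$ is then a probability density, and the density of $U$ is as close to uniform as required.

### Step 1: part (a)

Choose smooth functions $\phi_1,\dots,\phi_K$, compactly supported in $(-1/2,1/2)$, with $\int\xi^i\phi_l\,\mathrm d\xi=1(i=l)$ for $0\le i\le K$. Then
$$\zeta_0=\sum_{l=1}^K\phi_l(\xi)b_l(s,a)$$
satisfies (C.1). As a function of $u=s+d\xi$, it vanishes near the cell edges, and its derivatives of orders $0,\dots,\vartheta$ are $O(\eta/d^{\vartheta+1})$.

Since $S$ is a function of $U$, we have $E\{z(A)\mid U,S\}=B(U)$, where
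$$B=\int z(q+\zeta_0)\,\mathrm d\mu\Big/\int(q+\zeta_0)\,\mathrm d\mu .$$
The quotient rule gives the required bounds on $B-B_0$.

### Step 2: part (b)

Now $K=1$. Put $F=(1,z^T)^T$ and $\bar F=(1,B_0^T)^T$. For each $s$, we seek a polynomial $\rho(\xi)$ of degree at most $\vartheta+1$ such that
$$\int\rho\,\mathrm d\xi=0,\qquad\int\xi\rho(\xi)\bar F(s+d\xi)\,\mathrm d\xi=\int F(a)b_1(s,a)\,\mathrm d\mu(a).\tag{C.2}$$
Polynomials of this degree with integral zero are parametrised linearly by the moments $y_l=d^l\int\xi^l\rho\,\mathrm d\xi$, for $l=1,\dots,\vartheta+1$, and $\|\rho\|_\infty=O(|y|/d^{\vartheta+1})$. By Taylor's theorem, $d$ times the left side of the second equation in (C.2) equals
$$\sum_{l=0}^{\vartheta}y_{l+1}\bar F^{(l)}(s)/l!+O(d|y|).$$
The determinant condition makes this linear map of $y$ invertible for small $d$, with an inverse bounded uniformly in $s$. Hence (C.2) has a solution with $|y|=O(\eta)$. A second Taylor expansion shows that $\beta=\int\rho(\xi)\bar F(s+d\xi)\,\mathrm d\xi$ is $O(\eta)$. The first coordinate of $\beta$ is zero.

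With $\Sigma=\int FF^T\mathrm d\mu$, define
$$\zeta=\zeta_0+F(a)^T\Sigma^{-1}\Big\{\rho(\xi)\bar F(s+d\xi)-\beta-\int F\zeta_0\,\mathrm d\mu\Big\}.$$
By (C.2) and the definition of $\beta$, the expression in braces integrates to zero against both $1$ and $\xi$. So $\zeta$ satisfies (C.1), and it is $O(\eta/d^{\vartheta+1})$. Furthermore,
$$\int F(q+\zeta)\,\mathrm d\mu=(1+\rho)\bar F-\beta .$$
Dividing by the first coordinate, $1+\rho$, gives $E\{z(A)\mid U,S\}=B_0(U)+O(\eta)$.

### Step 3: embedding in the model

We use a standard fine-partition mixture, in the spirit of Robins et al. (2009) and Balakrishnan et al. (2023). Take either of the two laws above, and let $G^{-1}(\cdot\mid s)$ be its quantile function of $U$ given $S=s$. For $D=n^3$ and $\omega=(\omega_0,\dots,\omega_{D-1})\in[0,1)^D$, put
$$m_0(L)=G^{-1}\big\{(DV+\omega_{\lfloor DV\rfloor})\bmod1\ \big|\ S\big\}.$$
Given $L$, draw $(A,Y)$ from its conditional law given $U=m_0(L)$. For every $\omega$, the vector $(m_0,\hat m,A,Y)$ has the law of $(U,S,A,Y)$. The null construction thus yields members of $\mathcal P$, and the alternative construction yields reference laws with $\theta=\eta$.

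Now draw $\omega$ uniformly. With probability at least $1-n^2/D=1-1/n$, the indices $\lfloor DV_i\rfloor$ are distinct. Given covariates with this property, the pairs $(A_i,Y_i)$ are independent, and each follows the law of $(A,Y)$ given $S=S_i$. By (C.1), this law is the same in the two constructions. The two mixtures are therefore within $1/n$ in total variation. A test of level $\alpha$ over $\mathcal P$ has average power at most $\alpha+1/n$ over the reference laws, and hence power at most $\alpha+1/n$ at one of them. ∎
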